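# Alternating non-negative least squares from a random start: the sharp ratio 1/r and the cost of the modified strategy

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Li and Zheng added a rescaling strategy to alternating non-negative least squares (ANLS) and proved that the resulting sequence has stationary limit points. We determine how much of $\|A\|_F^2$ these points are guaranteed to explain when the subproblems are solved exactly. From every positive start, ANLS with $r$ components explains in the limit at least $1/r$ of what an optimal factorization explains. A random start guarantees no more, if its entries are i.i.d., positive and non-constant with finite fourth moment. We construct open sets of positive matrices of polynomial size on which, with probability arbitrarily close to one, every subproblem has a unique solution and the ratio is arbitrarily close to $1/r$. The strategy itself can also cost a factor of order $r$. On certain exactly factorable matrices it keeps at most three components with high probability, while unmodified ANLS explains nearly all of the data in four iterations.

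**Keywords** Non-negative matrix factorization · Alternating non-negative least squares · Random initialization · Approximation ratio

## 1 Introduction

Non-negative matrix factorization (NMF) represents data such as images or documents as sums of a few non-negative parts (Paatero and Tapper 1994; Lee and Seung 1999). For a nonzero matrix $A\in\mathbb R_+^{m\times n}$ and an integer $r\ge2$, the problem is

$$\min\ \tfrac12\|A-WH\|_F^2,\qquad W\in\mathbb R_+^{m\times r},\quad H\in\mathbb R_+^{r\times n}.\tag{1}$$

ANLS alternates the two half-steps

$$W^{k+1}\in\arg\min_{W\ge0}\|A-WH^k\|_F,\qquad H^{k+1}\in\arg\min_{H\ge0}\|A-W^{k+1}H\|_F.\tag{2}$$

Its limit points are stationary (Grippo and Sciandrone 2000; Lin 2007a). Liu et al. (2013) secured the existence of a limit point by modifying the factors after each iteration, and they tested their algorithm from random starts. We ask whether their stationarity theorem can be strengthened to a guarantee of quality, at least for most random starts.

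We measure quality by the *explained fraction*

$$\rho(W,H)=1-\|A-WH\|_F^2/\|A\|_F^2 .$$

Write $\rho_k=\rho(W^k,H^k)$, and let $\rho^*$ be the optimal value. Throughout, subproblems are solved exactly. A *random start* is a matrix $H^0$ whose entries are independent copies of a fixed positive, non-constant random variable with finite fourth moment. Uniform and half-normal entries are examples. Our results are as follows.

1. From every positive start, $\lim\rho_k\ge\rho^*/r$ (Theorem 1).
2. This ratio is sharp for random starts. For every $\delta\in(0,1/2]$ there is an open set of positive matrices on which $\rho^*\ge1-\delta$, but $\lim\rho_k\le(1+\delta)/r$ with probability at least $1-\delta$. This holds with or without the modification (Theorem 2).
3. The modification can lose a factor of order $r$ against unmodified ANLS, with probability tending to one as $r\to\infty$ (Theorem 3). By Theorem 1, no larger order is possible.
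4. On $r$ equal and sufficiently large orthogonal clusters, the randomly started modified algorithm stops within two iterations. Its relative squared error tends to $1/e$ in probability as $r\to\infty$, although an exact factorization exists (Theorem 4).

Langville et al. (2014) studied the sensitivity of alternating methods to initialization experimentally. Ho et al. (2008) and Chu et al. (2020) give rules for replacing components that become zero. Zhang (2025) constructs spurious local minima for non-negative low-rank problems, and some of his examples use unbalanced diagonal blocks, as ours do. The existence of a bad point does not show that a random start reaches it. Failure from random starts has been proved for the EM algorithm by Jin et al. (2016). We know of no earlier determination of the worst-case ratio of randomly started ANLS, or of the cost of the modification.

We write $w_j$ for the columns of $W$ and $h_j$ for the rows of $H$. The pair $(w_j,h_j)$ is a *component*, and it has *vanished* if $w_jh_j=0$. Vector norms are Euclidean. The coordinate vectors are $e_i$, the indicator vector of a set $S$ is $\mathbf 1_S$, and $v(i)$ is the $i$th entry of $v$.

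Section 2 recalls the strategy, and Sect. 3 solves the first subproblems from a random start. Section 4 establishes the ratio $1/r$. Section 5 compares the modified and unmodified algorithms, Sect. 6 treats orthogonal clusters, and Sect. 7 concludes.

## 2 The modified strategy

**Strategy I** (Liu et al. 2013). Fix $\alpha>0$. If $w_jh_j\ne0$, replace the component by $(\lambda w_j,h_j/\lambda)$, where $\lambda>0$ makes the ratio of the two norms equal to $\alpha$. If $w_jh_j=0$, set both $w_j$ and $h_j$ to zero.

As in that paper, **Algorithm 1** is (2) with Strategy I applied after each iteration. **Plain ANLS** is (2) alone. In both methods, variables that do not occur in a subproblem keep their values, which is the convention of Liu et al. (2013, Sect. 4). Thus plain ANLS retains $w_j$ when $h_j=0$ and may use it later. In Algorithm 1 such a component stays zero.

More generally, an **ANLS method** performs the half-steps (2), and between them it may rescale components and replace a vanished component by any other non-negative vanished component. Rescaling does not affect the products attainable in later half-steps, so we normalize columns freely. A run that stops at a stationary point is continued as a constant sequence.

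Let $W\ge0$ and $b\ge0$, and let $x$ minimize $\|b-Wx\|$ over $x\ge0$. The optimality conditions give the following properties.

**Property I.** If $w_j\neq0$, then
$$x_j=\frac{\max\{0,\ \langle b,w_j\rangle-\sum_{l\ne j}x_l\langle w_l,w_j\rangle\}}{\|w_j\|^2}\le\frac{\langle b,w_j\rangle}{\|w_j\|^2}.$$
Equality holds if the columns have disjoint supports.

**Property II.** Suppose that $w_j\ne0$ and $b=aw_j+\lambda y$, where $a>0$, $\lambda\ge0$, $\langle y,w_j\rangle=0$, and $\langle y,w_l\rangle<0$ for every other nonzero column $w_l$. Then $x_j=a$, and $x_l=0$ for all those columns. We say that $b$ *selects* $j$.

Indeed, $ae_j$ is optimal, so every minimizer satisfies $Wx=aw_j$. Taking the inner product with $y$ gives the claim.

**Property III** (Liu et al. 2013, Eq. (18)). After each half-step, $\|WH\|_F^2=\|A\|_F^2-\|A-WH\|_F^2$. In particular, $\|WH\|_F$ is non-decreasing along a run.

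## 3 Subproblems of the first iteration

Our examples have repeated columns. Let $B=(b_1,\dots,b_p)\in\mathbb R_+^{m\times p}$, let $\nu\in\mathbb R^p$ be positive, and let $N$ be such that all $n_c=N\nu_c^2$ are integers. Split $n=\sum_c n_c$ indices into blocks of sizes $n_c$. Let row $c$ of $Q\in\mathbb R^{p\times n}$ equal $n_c^{-1/2}$ on block $c$ and zero elsewhere. Then $QQ^T=I$, and $A=BQ$ consists of $n_c$ copies of $b_c/\sqrt{n_c}$ for each $c$. Put

$$s=B\nu,\qquad P=I-ss^T/\|s\|^2,\qquad K=B^TPB .$$

Let $\mu$ and $\varsigma^2$ be the mean and variance of an entry of $H^0$. Define $Z=(z_1,\dots,z_r)$ by

$$Q(H^0)^T=\mu\sqrt N\,\nu\mathbf 1^T+\varsigma Z .$$

The entries of $Z$ are independent with mean zero and variance one, and its columns are identically distributed. For large $N$, the first iteration assigns each column of $A$ to a single component.

**Lemma 1** *There is a constant $C$, depending only on the starting distribution, with the following property. Let $\Lambda\ge2$ be an upper bound for $m,p,r,\|B\|_2$ and all of $\nu_c$, $1/\nu_c$, $1/s(i)$, $1/\|Pb_c\|$. Let $N\ge\Lambda^C$. Then the following hold with probability at least $1-1/\Lambda$.*

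*(i) $W^1$ and $H^1$ are unique. After rescaling, every column of $W^1$ is positive and within $1/\Lambda$ of $s$.*

*(ii) In the computation of $H^1$, each $b_c$ selects the label*
$$\ell(c)=\arg\max_j\,\langle Ke_c,z_j\rangle .$$

*(iii) In Algorithm 1 and in plain ANLS, for each label $j$ that is used, column $j$ of $W^2$ is a positive multiple of*
$$\sum_{\ell(c)=j}(1+\epsilon_c)\langle b_c,s\rangle\,b_c,\qquad|\epsilon_c|\le1/\Lambda .$$

*Proof* Put $\eta=N^{-1/2}$. In this proof, $O(\cdot)$ hides fixed powers of $\Lambda$.

For a unit vector $a$ and $j\ne l$, the variable $\langle a,z_j-z_l\rangle$ has variance two. It is a sum of independent standardized entries of $H^0$, with coefficients at most $\Lambda\eta$ in absolute value. By the Berry–Esseen theorem (Feller 1971, Sect. XVI.5), its distribution function is within $O(\eta)$ of the normal one. For large $C$ we therefore have

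$$\Pr\{|\langle a,z_j-z_l\rangle|\le x\}\le x+\Lambda^{-5}\qquad(\|a\|\ge1,\ x\geq 0).\tag{3}$$

Also $\|Ke_c\|\ge K_{cc}=\|Pb_c\|^2\ge\Lambda^{-2}$. A union bound shows that, except with probability $\Lambda^{-2}$,

$$|\langle Ke_c,z_j-z_l\rangle|\ge\Lambda^{-7}\quad\text{for all }c\text{ and }j\ne l.\tag{4}$$

Let $\Sigma=\varsigma^2I+\mu^2\mathbf 1\mathbf 1^T$. By Chebyshev's inequality, except with probability $1/(2\Lambda)$,
$$Z=O(1),\qquad H^0(H^0)^T/n=\Sigma+O(\eta).$$
Assume these estimates and (4). Then $H^0$ has full rank, and the unconstrained least squares solution for $W$ is
$$n^{-1}\big(\mu\sqrt N\,s\mathbf 1^T+\varsigma BZ\big)\big(\Sigma^{-1}+O(\eta)\big).$$
With $\kappa=\varsigma^2+r\mu^2$, we have $\Sigma^{-1}=\varsigma^{-2}(I-\mu^2\mathbf 1\mathbf 1^T/\kappa)$ and $\mathbf 1^T\Sigma^{-1}=\mathbf 1^T/\kappa$. The first term contributes to column $j$ the vector $s$ times a scalar $n^{-1}\mu\sqrt N(\kappa^{-1}+O(\eta))$. Dividing the column by this scalar gives

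$$w_j=s+\frac{\kappa\eta}{\mu\varsigma}B(z_j-\bar z)+O(\eta^2),\qquad\bar z=\frac{\mu^2}{\kappa}\sum_lz_l .$$

These columns are positive, so the unconstrained solution is $W^1$.

Let $j=\ell(c)$, and let $y$ be the component of $b_c$ orthogonal to $w_j$. Then $y=Pb_c+O(\eta)$. For $l\ne j$, (4) gives

$$\langle y,w_l\rangle=\langle y,w_l-w_j\rangle=\frac{\kappa\eta}{\mu\varsigma}\langle Ke_c,z_l-z_j\rangle+O(\eta^2)<0.\tag{5}$$

Property II now proves (i) and (ii).

The rows of $H^1$ have disjoint supports. By Property I, column $j$ of $W^2$ is proportional to $Ah_j^T$, and hence to $\sum_{\ell(c)=j}\langle b_c,w_j\rangle b_c$. Since $\langle b_c,s\rangle\ge\Lambda^{-2}$ and $w_j=s+O(\eta)$, this proves (iii). ∎

**Corollary 1** *In Lemma 1, suppose that $Ke_c$ is a positive multiple of $a+\Delta$, where $\|a\|\ge1$ and $\|\Delta\|\le\epsilon\le1$. Except with probability $r^2(3\sqrt\epsilon+\Lambda^{-5})$, the label $\ell(c)$ is the unique maximizer of $\langle a,z_j\rangle$.*

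*Proof* For each pair $j\ne l$, use (3) with $x=\sqrt\epsilon$, together with Chebyshev's bound $\Pr\{|\langle\Delta,z_j-z_l\rangle|>\sqrt\epsilon\}\le2\epsilon$. ∎

With ties broken at random, the maximizer of $\langle a,z_j\rangle$ is uniform on $\{1,\dots,r\}$. Vectors $a$ with disjoint supports give independent maximizers.

## 4 Convergence analysis

The guarantee comes from adapting the usual analysis of the power method to cones.

**Theorem 1** *Let $H^0$ be positive, and let $\gamma$ be the smallest entry of $h_1^0/\|h_1^0\|$. Every ANLS method satisfies*
$$\rho_k\ge\gamma^{1/k}\,\|A\|_2^2/\|A\|_F^2\qquad(k\ge1).$$
*Consequently, $\lim\rho_k\ge\rho^*/r$.*

*Proof* Let $u,v\ge0$ be leading unit left and right singular vectors of $A$. Put $y_0=(h_1^0)^T/\|h_1^0\|$, so that $\langle v,y_0\rangle\ge\gamma$.

For $X=W^1H^0$, optimality gives $(X-A)(H^0)^T\ge0$, and so $Xy_0\ge Ay_0$. The unit vector $y_1=Xy_0/\|Xy_0\|$ therefore satisfies
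$$\langle u,y_1\rangle\ge\frac{\|A\|_2}{\|X\|_F}\langle v,y_0\rangle .$$
It is a non-negative combination of columns of $W^1$ whose components have not vanished. Hence the same argument, transposed, applies to $y_1$ in the next half-step.

After $2k$ half-steps, Property III gives $1\ge\gamma\,(\|A\|_2/\|W^kH^k\|_F)^{2k}$, which is the first claim. The second follows from the Eckart–Young bound $\rho^*\le r\|A\|_2^2/\|A\|_F^2$. ∎

We now construct matrices on which this ratio is approached. Fix $\delta\in(0,1/2]$. In Sects. 4 and 5, $O(x)$ denotes a quantity of norm at most $(r/\delta)^Cx$, where $C$ depends only on the starting distribution. The parameter $t$ is $\lceil r/\delta\rceil^{-C'}$ for a sufficiently large integer constant $C'$.

Put
$$M=\lceil r\log(4r/\delta)\rceil,\qquad\sigma^2=1+\delta/2,\qquad\theta^2=\delta/(2M),\qquad\tau=t^5 .$$
Index rows and columns by $\{0\}\cup S\cup J\cup\{*,\omega\}$, where $|S|=r-1$ and $|J|=M$. Let $D$ be diagonal, with entry $\sigma$ at $0$, entries $1$ on $S$, entries $\theta$ on $J$, and zeros at $*$ and $\omega$. Define $B=D+O(\tau)$ by its columns:

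$$\begin{gathered}b_0=\sigma e_0+\tau(\mathbf 1_S+e_*+e_\omega),\qquad b_i=e_i\ \ (i\in S),\qquad b_c=\theta e_c+\tau e_*\ \ (c\in J),\\ b_*=\tau(e_0+\mathbf 1_J),\qquad b_\omega=\tau e_0 .\end{gathered}\tag{6}$$

A good factorization places its components on $\{0\}\cup S$. We show that ANLS places one on $0$ and all the others on $J$. The squared error is then close to
$$L=\|D\|_F^2-\sigma^2-(r-1)\theta^2 .$$

Call a non-negative matrix $V=(v_1,\dots,v_r)$ with unit columns *admissible* if the following hold.

- (a) $\|v_1-e_0\|\le t$; the part of $v_j$ outside $J$ has norm at most $t$ for $j\ge2$; and $\langle v_j,v_l\rangle\le t$ for $j\ne l$.
- (b) $v_j(*)\ge\tau/2$ for all $j$.
- (c) $v_j(i)\le\tau^4$ for $i\in S$ and $j\ge2$.
- (d) $v_1(i)\ge\tau/4$ for $i\in S$.

**Lemma 2** *Let $(Y,\beta)$ be $(B,0)$ or $(B^T,1)$. Let $V$ be admissible, let $U\ge0$ minimize $\|Y-VU^T\|_F^2$, and suppose that the minimum is at most $L+t^4$. Then the minimum is at least $L-O(\tau)$. The normalized columns $\hat u_j$ of $U$ satisfy (a)–(c) with strict inequalities, and*

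$$\hat u_1(i)=\frac{v_1(i)+\beta\tau v_1(0)}{\sigma+O(t)}\qquad(i\in S).\tag{7}$$

*Proof* Put $G=V^TV=I+O(t)$. By Property I, a column $b$ of $Y$ has coefficient vector $V^Tb+O(t\|b\|)$. Thus

$$u_1=\sigma e_0+O(t),\qquad u_j=\theta v_j+O(t)\quad(j\ge2).\tag{8}$$

Column $*$ of $Y$ is $\tau(e_0+\mathbf 1_J)$, so $u_j(*)\ge\tau(1-O(t))$ for every $j$. Since $\theta<\sigma<1.2$, condition (b) holds strictly.

Column $i\in S$ of $Y$ is $b=e_i+\beta\tau e_0$. For $j\ge2$ we have $G_{1j}\ge\tau^2/4$ and $G_{1j}\ge v_1(0)v_j(0)$. Therefore
$$\big\langle b-\langle b,v_1\rangle v_1,\ v_j\big\rangle\le\tau^4-G_{1j}\Big(\frac\tau4+\beta\tau v_1(0)-\frac{\beta\tau}{v_1(0)}\Big)\le\tau^4-\frac{\tau^3}{20}<0 .$$
So $b$ selects $1$. This proves (7) and gives $u_j(i)=0$ for $j\ge2$, which is (c).

It remains to prove (a) and the lower bound. Let $X=VU^T$, and let $\Pi=VG^{-1}V^T$ be the orthogonal projector onto the range of $V$. Let $\pi_0,\pi_S,\pi_J,\pi'$ be the sums of its diagonal entries over $\{0\}$, $S$, $J$ and $\{*,\omega\}$. These four numbers add up to $r$, and $\|\Pi D\|_F^2=\sigma^2\pi_0+\pi_S+\theta^2\pi_J$. Hence

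$$\|D-X\|_F^2-L=\|\Pi D-X\|_F^2+(\sigma^2-\theta^2)(1-\pi_0)-(1-\theta^2)\pi_S+\theta^2\pi'.\tag{9}$$

Let $a$ be the norm of the part of $v_1$ in $S$. By (c), $\pi_S\le(1+O(t))a^2+O(\tau^4)$. The vector $\Pi e_0$ is a combination of the $v_j$ with coefficient $1+O(t)$ on $v_1$ and coefficients $O(t)$ on the others. Considering only the coordinates in $S$, we get
$$1-\pi_0=\|e_0-\Pi e_0\|^2\ge(1-O(t))a^2-O(\tau^4).$$
Thus $\pi_S\le(1+O(t))(1-\pi_0)+O(\tau^4)$. Since $\sigma^2-1=\delta/2$, the right side of (9) is at least
$$\|\Pi D-X\|_F^2+\tfrac\delta4(1-\pi_0)+\theta^2\pi'-O(\tau^4).$$
As $Y=D+O(\tau)$, the lower bound on the minimum follows. The hypothesis also shows that $\|\Pi D-X\|_F^2$, $1-\pi_0$, $\pi_S$ and $\pi'$ are all $O(t^4)$.

It follows that $\Pi e_0=e_0+O(t^2)$, that $\Pi e_i=O(t^2)$ for $i\notin\{0\}\cup J$, and that $X=\Pi D+O(t^2)$. So every entry of $X$ outside the position $(0,0)$ and the block $J\times J$ is $O(t^2)$. Now $0\le v_ju_j^T\le X$ entrywise. Together with (8), this shows that $v_1$ and $u_1$ are $O(t^2)$ outside coordinate $0$, and that $u_j$ is $O(t^2)$ outside $J$ for $j\ge2$.

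Finally,
$$V(U^TU)V^T=\Pi D^2\Pi+O(t^2)=\theta^2VG^{-1}V^T+(\sigma^2-\theta^2)v_1v_1^T+O(t^2).$$
Hence the off-diagonal entries of $U^TU$ agree with those of $\theta^2G^{-1}$ up to $O(t^2)$. But $G^{-1}=2I-G+O(t^2)$ and $G\ge0$, so these entries are at most $O(t^2)$. All bounds in (a) therefore hold for the $\hat u_j$ with $O(t^2)$ in place of $t$. ∎

**Theorem 2** *Let $r\ge2$ and $\delta\in(0,1/2]$. There is a nonempty open set of positive matrices, with dimensions polynomial in $r/\delta$, such that every $A$ in it has $\rho^*\ge1-\delta$ and the following property. From a random start, with probability at least $1-\delta$, every ANLS method has uniquely solvable subproblems, never has a vanished component, and satisfies*
$$\rho_k\le(1+\delta)/r\qquad\text{for all }k\ge1 .$$

*Proof* Take $B$ from (6). Put $\nu_\omega=1/\tau$, $\nu_c=\tau$ for $c\in J$, and $\nu_c=\tau^6$ otherwise. Then
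$$s=e_0+\theta\tau\mathbf 1_J+M\tau^2e_*+O(\tau^6).$$
All entries of $s$ are at least $\tau^7$, and $\|Pb_c\|\ge\tau^3$ for all $c$. Thus Lemma 1 applies to $A_0=BQ$, with $\Lambda=\tau^{-7}$ and $N$ a fixed power of $1/t$. The dimensions are polynomial in $r/\delta$.

Write $f_A(W)=\min_{H\ge0}\|A-WH\|_F^2$, and note that $f_{A_0}=f_B$.

*Step 1: the matrix $W^2$ for $A_0$.* For $c\in J$ we have $Ke_c=\theta^2e_c+O(\tau)$. By Corollary 1, the labels on $J$ coincide with independent uniform labels, except with probability $O(\sqrt\tau)$. Also $re^{-M/r}\le\delta/4$. So with probability at least $1-\delta/2$, the conclusions of Lemma 1 hold and every set $J_j=\{c\in J:\ell(c)=j\}$ is nonempty. Number the components so that $\ell(0)=1$.

The weights $\langle b_c,s\rangle$ in Lemma 1(iii) are:

| $c$ | $0$ | in $S$ | in $J$ | $*$ or $\omega$ |
|---|---|---|---|---|
| weight | $\sigma+O(\tau)$ | $O(\tau^6)$ | $\theta^2\tau+O(\tau^3)$ | $O(\tau)$ |

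The normalized columns of $W^2$ are therefore
$$v_1=e_0+O(\tau),\qquad v_j=\mathbf 1_{J_j}/\sqrt{|J_j|}+O(\tau)\quad(j\ge2).$$
The term $b_0$ makes the entries of $v_1$ on $S\cup\{*\}$ exceed $\tau/2$. For $j\ge2$, the terms from $J_j$ give $v_j(*)>\tau/2$, and the entries of $v_j$ on $S$ are $O(\tau^5)$.

Let $\mathcal V$ be the compact set of admissible matrices with $v_1(i)\ge\tau/2$ on $S$. We have shown that the normalized $W^2$ satisfies all the bounds defining $\mathcal V$ strictly. The choice $H=\operatorname{diag}(\sigma,\theta,\dots,\theta)V^T$ gives

$$f_B(W^2)\le L+O(\tau)<L+t^4/3.\tag{10}$$

*Step 2: one iteration for $A_0$.* Let $\mathcal K=\{W\in\mathcal V:f_B(W)\le L+t^4\}$, a compact set. From $W\in\mathcal K$, compute $H$ and then the next factor $W'$. Since $QQ^T=I$, this is the same computation as for $B$, with $H$ multiplied by $Q$.

Apply Lemma 2 with $Y=B$. By (7), the resulting factor satisfies (d), so it is admissible. The error does not increase, so Lemma 2 applies again with $Y=B^T$. This time (7) gives entries greater than $\tau/2$. Thus $H$ has full rank, and the normalized $W'$ satisfies the bounds defining $\mathcal V$ strictly.

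*Step 3: nearby matrices.* A non-negative least squares solution depends continuously on the data when the fixed factor has full rank. By compactness, $A_0$ has a neighbourhood $\mathcal U$ such that, for $A\in\mathcal U$ and $W\in\mathcal K$, the factor $H$ has full rank and the normalized $W'$ lies in $\mathcal V$. We may also assume that $|f_A-f_B|\le t^4/3$ on $\mathcal V$ and that $\|A-A_0\|_F\le\tau$.

Choose a compact set of starts, of probability at least $1-\delta$, within the event of Step 1. For these starts $H^0$ has full rank, $W^1$ is positive, the inequalities (5) are strict, and $H^1$ has full rank. These conditions persist under small changes of $(A,H^0)$, and $W^2$ varies continuously. After shrinking $\mathcal U$, we have $W^2\in\mathcal V$ (normalized) and $f_B(W^2)<L+t^4/3$ for all these starts and all $A\in\mathcal U$.

If $k\ge2$ and $W^k\in\mathcal V$, then
$$f_B(W^k)\le f_A(W^k)+t^4/3\le f_A(W^2)+t^4/3\le L+t^4 .$$
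So $W^k\in\mathcal K$, and hence $W^{k+1}\in\mathcal V$. By induction, all subproblems have unique solutions and no component vanishes. In particular, all ANLS methods produce the same products.

Lemma 2 gives $f_A(W^k)\ge L-O(t^4)$ for $k\ge2$. Therefore
$$\|A\|_F^2\,\rho_k\le\sigma^2+(r-1)\theta^2+O(t^4)\le1+\delta,$$
while $\|A\|_F^2\ge r$. The case $k=1$ follows by monotonicity.

Keeping the part of $D$ on $\{0\}\cup S$ and multiplying by $Q$ gives a factorization with squared error $M\theta^2+O(\tau)\le\delta$. So $\rho^*\ge1-\delta$. The positive matrices in $\mathcal U$ form the required open set. ∎

**Corollary 2** *For Algorithm 1 and for plain ANLS from a random start, the infimum of $\mathbb E[\lim\rho_k]/\rho^*$ over nonzero non-negative matrices of all sizes is exactly $1/r$.*

*Proof* Combine Theorem 1 with Theorem 2 as $\delta\to0$. ∎

*Remark 1* Restarts do not improve the ratio. On the matrices of Theorem 2, the best of $T$ independent runs satisfies the same bound with probability at least $1-T\delta$. Rules for replacing vanished components do not help either, because they are never invoked.

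## 5 Comparison of the two algorithms

In the next example, all but three components vanish in the second iteration. The columns that Strategy I then erases are the ones that plain ANLS uses to recover.

**Theorem 3** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $r$, there is a matrix $A\ge0$ with dimensions polynomial in $r$ and with $\rho^*=1$, for which the following hold from a common random start with probability at least $1-12/(\varepsilon^2r)$.*

*(i) Algorithm 1 has at most three nonzero components from the end of the second iteration on, and $\rho_k\le4/(\varepsilon r)$ for all $k\ge1$.*

*(ii) Plain ANLS has $\rho_k\ge1-\varepsilon$ for all $k\ge4$.*

*Proof* Use the conventions for $t$ and $O(\cdot)$ with $\delta=1/2$. Let $q=\lfloor\varepsilon r\rfloor$, and denote the coordinate vectors of $\mathbb R^{q+2}$ by $u,v,e_1,\dots,e_q$. Put
$$d=u+v,\quad g=\sum_{i=1}^q e_i,\quad\phi_1=2u+v,\quad\phi_2=u+2v,\quad\phi_3=d+g .$$
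The columns of $B$ are
$$e_i,\quad t^3(u+te_i),\quad t^3(v+te_i)\quad(1\le i\le q),\qquad t^2\phi_1,\quad t^2\phi_2,\quad t^2\phi_3 .$$
We call the three columns involving the index $i$ the $i$th *triple*.

Set $\nu_c=1/(3t^2)$ for the columns $t^2\phi_1$ and $t^2\phi_2$, and $\nu_c=t^9$ for the others. Then $s=d+O(t^9)$, and Lemma 1 applies to $A=BQ$ with $\Lambda=t^{-9}$ and a suitable $N$ polynomial in $r$. We have $q\le\|A\|_F^2\le q+O(t^4)$. Since $A$ has $q+2\le r$ rows, $\rho^*=1$.

*The first iteration.* Up to $O(t^9)$, the projector $P$ fixes each $e_i$, sends $u$ and $\phi_1$ to $(u-v)/2$, sends $v$ and $\phi_2$ to $(v-u)/2$, and sends $\phi_3$ to $g$. Also $B^T(u-v)=O(t^2)$. Write $[b]$ for the coordinate vector that indexes the column $b$ of $B$. After positive rescaling, and with error $O(t)$, the vectors $Ke_c=B^TPb_c$ are as follows.

| Column | Direction of $Ke_c$ |
|---|---|
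| each member of triple $i$ | $[e_i]$ |
| $t^2\phi_1$ | $[t^2\phi_1]-[t^2\phi_2]$ |
| $t^2\phi_2$ | $[t^2\phi_2]-[t^2\phi_1]$ |
| $t^2\phi_3$ | $\sum_i[e_i]$ |

By Corollary 1, these directions determine the labels, except with probability $O(\sqrt t)$. Each triple then has a single label $\ell_i$, and the $\ell_i$ coincide with independent uniform variables. The labels of $\phi_1$ and $\phi_2$ are distinct, and the label of $\phi_3$ is determined by other rows of $Z$.

So with probability at least $1-3/r$, all of this holds and the three $\phi_a$ have distinct labels. Number these labels $1,2,3$, and put $C_j=\{i:\ell_i=j\}$.

*The second iteration.* The weight $\langle e_i,s\rangle$ is $O(t^9)$. Triple $i$ therefore contributes $t^6(d+2te_i)+O(t^9)$ to the sum in Lemma 1(iii). After rescaling, the columns of $W^2$ are

$$w_a=\phi_a+\lambda_ad_a,\qquad0\le\lambda_a=O(t^2),\quad d_a=d+O(t)\qquad(a=1,2,3),$$

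$$w_j=d+\frac{2t}{|C_j|}\mathbf 1_{C_j}+O(t^3)\qquad(j\ge4,\ C_j\ne\emptyset).\tag{11}$$

The remaining columns are zero in Algorithm 1, and they are $d+O(t^9)$ in plain ANLS.

We claim that every column of $B$ selects $1$, $2$ or $3$. For $u+te_i$, $v+te_i$ and $e_i$, let $y$ be the component orthogonal to $w_1$, $w_2$ and $w_3$, respectively. For $\phi_a$, let $y$ be the component of $-d_a$ orthogonal to $w_a$, so that $\phi_a=(1+O(t^2))w_a+\lambda_ay$. Up to $O(t)$, we obtain the following values.

| Column | $y$ | Inner products with $\phi_1,\phi_2,\phi_3,d$ |
|---|---|---|
| $u+te_i$ or $\phi_1$ | $(u-2v)/5$ | $(0,-3,-1,-1)/5$ |
| $v+te_i$ or $\phi_2$ | $(v-2u)/5$ | $(-3,0,-1,-1)/5$ |
| $e_i$ | $e_i-\phi_3/(q+2)$ | $(-3,-3,0,-2)/(q+2)$ |
| $\phi_3$ | $2\phi_3/(q+2)-d$ | $(-3,-3,0,-2)\,q/(q+2)$ |

Property II proves the claim, so rows $4,\dots,r$ of $H^2$ are zero. Algorithm 1 erases these components permanently.

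The matrix $B$ contains $q$ orthonormal columns, so $A$ has $q$ singular values that are at least one. Every matrix of rank at most three thus has squared error at least $q-3$. Hence $\rho_k\le(3+O(t^4))/q\le4/(\varepsilon r)$, which proves (i).

*The recovery of plain ANLS.* The three nonzero rows of $H^2$ have disjoint supports. As in Lemma 1(iii), the first three columns of $W^3$ are, after rescaling,
$$w_1=\phi_1+O(t^2),\qquad w_2=\phi_2+O(t^2),\qquad w_3=g+O(t^2).$$
The other columns are retained from $W^2$.

Consider any optimal coefficient vector $x$ in the computation of $H^3$. For a column of $B$ other than the $e_i$, Property I gives $x=O(t^2)$. For $e_i$, it gives $x_l=O(t^2)$ unless $l=3$ or $l=\ell_i\ge4$. If $j=\ell_i\ge4$, the same property gives first $x_j=O(t)$ and then $x_3=1/q+O(t)$. By (11), $\langle w_3,w_j\rangle=2t+O(t^2)$, and a further application gives
$$x_j=t\Big(\frac1{|C_j|}-\frac1q\Big)+O(t^2).$$

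These estimates hold for every copy of each column. So for $j\ge4$ with $0<|C_j|<q$, row $j$ of $H^3$ is a positive multiple of $\sum_{i\in C_j}[e_i]^TQ+O(t)$.

Pair each such rescaled row with the column $\mathbf 1_{C_j}/|C_j|$, and set the other columns to zero. This is a feasible choice for $W^4$, and each such $j$ lowers the squared error by $1+O(t)$. If $R$ is the number of distinct labels $\ell_i$, then
$$\|A-W^4H^4\|_F^2\le q-R+3+O(t).$$

The number $q-R$ is at most the number of pairs $i<i'$ with $\ell_i=\ell_{i'}$. For independent uniform labels, this count has mean and variance at most $\varepsilon q/2$. By Chebyshev's inequality, it is at most $3\varepsilon q/4$ except with probability $8/(\varepsilon q)$. For large $r$ the squared error is then at most $\varepsilon q$, which proves (ii).

The total failure probability is at most $3/r+8/(\varepsilon q)\le12/(\varepsilon^2r)$. ∎

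*Remark 2* The small number of rows is inessential. Repeating every row equally often leaves the explained fractions unchanged, so the example can be made to satisfy $r\ll mn/(m+n)$.

*Remark 3* The loss in Theorem 3 is avoidable. When exactly one half of a component is zero, scale the other half to unit length and keep it. This is close to the rule of Lin (2007b) for multiplicative updates. The products are then those of plain ANLS. The proof of Lemma 2 of Liu et al. (2013) still bounds the nonzero components, and the vanished ones are bounded by construction. Their Theorem 2 also carries over, because its proof needs only boundedness, preservation of the product, and optimality of $H$ after the modification.

## 6 A test problem

A constant loss already occurs on data with no small parameters.

**Theorem 4** *Let the columns of $A$ be the $r$ coordinate vectors of $\mathbb R^r$, each repeated $N\ge r^C$ times, with $C$ as in Lemma 1. From a random start, with probability at least $1-1/r$, Algorithm 1 reaches a stationary point within two iterations. As $r\to\infty$, the proportion of vanished components and the relative squared error both tend to $1/e$ in probability.*

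*Proof* After scaling, $A=BQ$ with $B=I$ and $\nu=\mathbf 1$. Apply Lemma 1 with $\Lambda=r$. The nonzero rows of $H^1$ are $a_j^TQ$, where the $a_j$ have disjoint supports. Property I gives $w_j=a_j/\|a_j\|^2$ in $W^2$, and then returns the same rows in $H^2$. So this point is stationary.

Its product is $\sum_ja_ja_j^TQ/\|a_j\|^2$. The relative squared error is therefore exactly the proportion of unused labels.

Here $K=I-\mathbf 1\mathbf 1^T/r$, so $\ell(c)$ maximizes $Z_{cj}-m_j$, where $m_j$ is the mean of the entries of $z_j$. The fourth moment of $m_j$ is at most a constant times $r^{-2}$. Thus $\max_j|m_j|\le r^{-1/8}$ with probability tending to one.

For $r$ independent standard normal variables, the gap between the two largest, multiplied by $\sqrt{2\log r}$, has a limit law with no atom at zero (Leadbetter et al. 1983, Chaps. 1–2). So this gap exceeds $2r^{-1/8}$ with probability tending to one. When all but one variable are fixed, the event that the gap is at most $2r^{-1/8}$ is an interval in the remaining variable. Replace the normal variables one at a time by the entries of row $c$ of $Z$. By the Berry–Esseen theorem, the probability changes in total by at most a constant times $r/\sqrt N$, which tends to zero.

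Hence the expected number of indices $c$ with $\ell(c)\ne\arg\max_jZ_{cj}$ is $o(r)$. The latter labels are independent and uniform. The proportion of values that they miss has mean $(1-1/r)^r\to1/e$ and variance at most $1/r$. The result follows. ∎

## 7 Conclusions

For positive starts, the stationarity theorem of Liu et al. (2013) can be supplemented by the guarantee $\lim\rho_k\ge\rho^*/r$. No better ratio holds for i.i.d. random starts, even on positive data with uniquely solvable subproblems. The rule that erases vanished components can by itself lose a factor of order $r$, and it is not needed for boundedness or stationarity.

These results concern exact subproblem solutions and matrices with many columns. The dimensions are polynomial, but we have not optimized the exponents. The proofs do not cover inexact inner solvers, and the counterexamples do not cover starts computed from the data.
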